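# On the growth of the matrices of a family of rank two updating formulae for trust region methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Trust region methods are known to terminate, on functions that are bounded below and have Lipschitz gradients, if their second derivative matrices grow at most linearly with the iteration number. We ask which secant updating formulae guarantee such growth. We answer this question for the formulae whose correction lies in the plane of the step and the secant residual, its one free element being fixed by a function $\kappa$ of the angle $\theta$ between these vectors. The family contains the symmetric Broyden, safeguarded symmetric rank one (SR1) and Bofill formulae, but not BFGS.

In each dimension $n\ge2$, growth is at most linear for all Lipschitz data if and only if $\kappa$ is bounded and $-1\le\kappa\le1+2\tan^2\theta$. These formulae also obey a polynomial bound that is independent of $n$, and they obey a linear one that is independent of $n$ if and only if $|\kappa|\le1$. For bounded $\kappa$, the same two conditions decide whether all the trust region methods of Powell (2010), which admit any step that is as good as the Cauchy step, terminate, and whether their iteration counts have bounds that are independent of $n$. For SR1, the second condition says that the safeguard constant is at least $1/\sqrt2$. Below that value, some of these methods take exponentially many iterations in $n$.

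## 1. Introduction

Suppose that $F(x)$, $x\in\mathcal R^n$, is bounded below and satisfies

$$\|\nabla F(x)-\nabla F(y)\|\le\Lambda\|x-y\|,\qquad x,y\in\mathcal R^n,\tag{1.1}$$

where $n\ge2$ and unmarked norms are Euclidean. The $k$-th iteration of a trust region method takes a trial step $s_k$ from the model

$$Q_k(s)=F(x_k)+s^T\nabla F(x_k)+\tfrac12s^TB_ks,\tag{1.2}$$

and then revises the symmetric matrix $B_k$ by means of $t_k=\nabla F(x_k+s_k)-\nabla F(x_k)$. Powell (1984, 2010) shows that a large class of these methods achieves $\|\nabla F(x_k)\|\le\varepsilon$ for any $\varepsilon>0$, provided that there are constants $\lambda$ and $\mu$ such that

$$\|B_k\|\le\lambda+\mu k,\qquad k=1,2,3,\ldots.\tag{1.3}$$

His later paper verifies this condition for the symmetric Broyden formula, and leaves it as an assumption for the safeguarded SR1 formula. These two formulae differ in only one element of a $2\times2$ matrix. We ask which choices of that element give the property (1.3), and when its constants can be independent of $n$.

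Recent work has concentrated on the consequences of growth assumptions. Leconte and Orban (2023) and Diouane, Habiboullah and Orban (2024) derive sharp complexity bounds from them, the former paper noting that it remains to be established whether quasi-Newton matrices satisfy its hypothesis. That paper also records, from Section 8.4 of Conn, Gould and Toint (2000), bounds of a constant increase per update for BFGS on convex functions and for a safeguarded SR1 formula. Such a bound is automatic if the safeguard caps the norm of the correction. It is false for the usual angle test, under which one update can multiply an arbitrarily large $\|B_k\|$ by a fixed factor.

We therefore need measures of a matrix other than its Euclidean norm. The closest earlier ideas are the Frobenius norm analysis of least change updates (Dennis and Schnabel, 1979), the trace and determinant analysis of BFGS (Byrd and Nocedal, 1989), and the use of the trace for SR1 when the error matrix is semidefinite (see Ye, Lin, Zhang and Chang, 2021). Our matrices are indefinite, and we employ all the elementary symmetric functions of their singular values.

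Section 2 specifies the formulae and the methods. The upper bounds are proved in Section 3. Section 4 shows that their hypotheses are necessary and gives the consequences for trust region methods. Particular formulae and the limits of the theory are discussed in Section 5.

## 2. The range of updating formulae

By *Lipschitz data* we mean any sequence of pairs with $s_k\ne0$ and $\|t_k\|\le\Lambda\|s_k\|$. Dropping the subscript $k$, we write

$$u=s/\|s\|,\qquad r=(t-Bs)/\|s\|=a\,u+b\,w,\tag{2.1}$$

where $b\ge0$ and $w$ is a unit vector orthogonal to $u$. If $r\neq0$, we define $\theta\in[0,\pi/2]$ by $\tan\theta=b/|a|$. A symmetric correction that acts in the plane of $u$ and $w$ and gives $B_+s=t$ has one free element.

A *formula* consists of a set $\mathcal A\subset[0,\pi/2]$ that contains $0$, and an arbitrary real function $\kappa$ on $\mathcal A\cap(0,\pi/2)$. It sets

$$B_+=B+a\,uu^T+b\,(uw^T+wu^T)+\kappa(\theta)\,a\,ww^T\tag{2.2}$$

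if $r\ne0$ and $\theta\in\mathcal A$, and it sets $B_+=B$ otherwise. We take $\kappa=0$ at the two extreme angles. Replacing $r$ by $-r$ changes the sign of the correction.

The symmetric Broyden formula has $\kappa=0$, and the formula of Bofill (1994) has $\kappa=\sin^2\theta$. The safeguarded SR1 formula of Conn, Gould and Toint (1991) has $\kappa=\tan^2\theta$ and $\mathcal A=\{\theta:\cos\theta\ge c_1\}$, where $0<c_1\le1$.

Our main condition is

$$-1\le\kappa(\theta)\le1+2\tan^2\theta,\qquad\theta\in\mathcal A\cap(0,\pi/2).\tag{2.3}$$

It is equivalent to $|\kappa a^2-b^2|\le a^2+b^2$. Thus it requires the determinant of the correction, taken in its own plane, to have modulus at most $\|r\|^2$.

The trust region methods are those of Powell (2010). They have constants $0<\alpha\le\beta<1<\gamma$, $\Delta_*>0$ and $0<\rho_*<1$. Let $\widehat s_k$ be the Cauchy step, which minimizes $Q_k$ among multiples of $\nabla F(x_k)$ of length at most $\Delta_k$. Any step with $\|s_k\|\le\Delta_k$ and $Q_k(s_k)\le Q_k(\widehat s_k)$ is allowed. If $\rho_k$ is the ratio of $F(x_k)-F(x_k+s_k)$ to the predicted reduction $F(x_k)-Q_k(s_k)$, then the other requirements are

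$$\begin{array}{lll}
\alpha\|\widehat s_k\|\le\Delta_{k+1}\le\beta\Delta_k,&F(x_{k+1})\le F(x_k),&\text{if }\rho_k<\rho_*,\\[2pt]
\|\widehat s_k\|\le\Delta_{k+1}\le\max[\Delta_*,\gamma\Delta_k],&F(x_{k+1})\le F(x_k+s_k),&\text{if }\rho_k\ge\rho_*.
\end{array}\tag{2.4}$$

Powell's theorem states that, if $F$ is bounded below and conditions (1.1) and (1.3) hold, then every such method terminates with $\|\nabla F(x_k)\|\le\varepsilon$.

His proof is quantitative. By his inequalities (3.12) and (3.26), until termination every iteration with $\rho_k\ge\rho_*$ reduces $F$ by at least a constant multiple of $1/k$, and the first $\ell$ iterations include at least a constant multiple of $\ell/\log\ell$ of these when $\ell$ is large. Hence the number of iterations has a bound that depends only on $\lambda$, $\mu$, $\Lambda$, $\varepsilon$, $\Delta_1$, $F(x_1)-\inf F$ and the constants of the method.

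## 3. The upper bounds

For a symmetric matrix $X$, let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the moduli of its eigenvalues, and let $e_j(X)$ be their $j$-th elementary symmetric function. Thus $e_0=1$, and $e_j(X)=\|\wedge^jX\|_*$, where $\wedge^jX$ is the matrix of $j\times j$ minors and $\|\cdot\|_*$ is the trace norm. For a unit vector $v$, let $X_v$ be the compression of $X$ to $v^\perp$, and let $\Pi_v$ be the orthogonal projection of the $j$-th exterior power onto its elements of the form $v\wedge\xi$.

We use three standard facts (see Bhatia, 1997). The trace norm of a matrix is at least the sum of the trace norms of its diagonal blocks, which is called pinching. The inequalities $\sigma_i(X_v)\le\sigma_i(X)$ hold. A perturbation alters each $\sigma_i$ by at most the norm of the perturbation.

Expanding minors in an orthonormal basis that begins with $v$ gives

$$\wedge^j(X+x\,vv^T)=\wedge^jX+xR,\qquad x\in\mathcal R,\tag{3.1}$$

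where $R$ is a copy of $\wedge^{j-1}X_v$ on the range of $\Pi_v$ and is zero on its complement. Therefore $e_j(X+x\,vv^T)$ is convex in $x$, and

$$e_j(X+x\,vv^T)\le e_j(X)+|x|\,e_{j-1}(X_v)\le e_j(X)+|x|\,e_{j-1}(X).\tag{3.2}$$

For nonsingular $X$, Newton's inequalities imply that $e_j/e_{j-1}$ is nonincreasing in $j$ and nondecreasing in each $\sigma_i$. It follows that, up to the order of $X$,

$$e_j(X_v)/e_j(X)\ \text{ is nonincreasing in }j.\tag{3.3}$$

We study first an update that has $t=0$, calling the matrix $E$ instead of $B$. After reversing the signs of $a$ and $w$, we have $Eu=au+bw$. Relative to $u$ and $u^\perp$, formula (2.2) becomes

$$E=\begin{pmatrix}a&b\,w^T\\ b\,w&J\end{pmatrix},\qquad E_+=\begin{pmatrix}0&0\\0&J-\kappa a\,ww^T\end{pmatrix}.\tag{3.4}$$

If $a\ne0$, we put $S=J-(b^2/a)ww^T$ and $Z=S_w=J_w$. The minors of $E$ that include its first row and column are $a$ times the minors of $S$, so pinching provides

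$$e_j(E)\ge e_j(J)+|a|\,e_{j-1}(S).\tag{3.5}$$

**Lemma 1** If $|\kappa|\le1$, then $e_j(E_+)\le e_j(E)$ for every $j$.

**Proof** If $a=0$, then $e_j(E_+)=e_j(J)\le e_j(E)$. Otherwise expression (3.2) gives $e_j(E_+)\le e_j(J)+|a|e_{j-1}(Z)$, and we apply $e_{j-1}(Z)\le e_{j-1}(S)$ and inequality (3.5). ∎

The harder case is

$$1<\kappa\le\min[K,\,1+2\tau^2],\qquad\tau=\tan\theta,\tag{3.6}$$

where $K$ is a constant. Here $e_j$ can increase, but we find that an increase is accompanied by losses at higher indices. We assume $a>0$, by negating $E$ if necessary, and we set $\Theta=(1+\tau^2)a$. Then $J=S+\tau^2a\,ww^T$, and $E$ differs from $0\oplus S$ by a rank one matrix of norm $\Theta$.

Let $\sigma_l$ denote $\sigma_l(S)$, and let $w_l$ be the components of $w$ in a corresponding orthonormal eigenbasis. We introduce the nonnegative numbers

$$d_j=e_j(S)-e_j(Z),\qquad f_j=e_j(S)+\tau^2a\,e_{j-1}(Z)-e_j(J),\qquad D=\sum_lw_l^2\min[\sigma_l,\Theta].$$

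**Lemma 2** In the case (3.6), the following inequalities hold for $1\le j\le n$:

$$e_j(E_+)-e_j(E)\le a\,(Kf_j/\Theta-d_{j-1}),\tag{3.7}$$

$$d_j\ge\sum_{|\mathcal I|=j}\Big(\prod_{l\in\mathcal I}\sigma_l\Big)\sum_{l\in\mathcal I}w_l^2,\tag{3.8}$$

$$f_j\le2d_j\qquad\text{and}\qquad f_j\le8D\,e_{j-1}(S).\tag{3.9}$$

**Proof** Regard $e_j(E_+)$ as a convex function of $\kappa$. At $\kappa=1$ it is at most $e_j(J)+a\,e_{j-1}(Z)$. At $\kappa=1+2\tau^2$ its value is

$$e_j(S-\Theta ww^T)\le e_j(S)+\Theta\,e_{j-1}(Z)=e_j(J)+a\,e_{j-1}(Z)+f_j.$$

Interpolation and inequality (3.5) give

$$e_j(E_+)\le e_j(E)-a\,d_{j-1}+(\kappa-1)f_j/(2\tau^2).$$

Condition (3.6) implies $(1+\tau^2)(\kappa-1)/(2\tau^2)\le1+\frac12(K-1)\le K$, which proves inequality (3.7).

The other assertions are trivial for $j=n$, as $d_n=f_n=0$. For $j<n$, write $M=\wedge^jS$ and $\wedge^jJ=M+\tau^2aR$, as in equation (3.1), so that $\|R\|_*=e_{j-1}(Z)$. In the eigenbasis, the diagonal element of $\Pi_v$ that belongs to the index set $\mathcal I$ is $\sum_{l\in\mathcal I}v_l^2$. Therefore inequality (3.8) follows from

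$$e_j(Z)=\|(I-\Pi_w)M(I-\Pi_w)\|_*\le\operatorname{tr}\big((I-\Pi_w)|M|\big).$$

Pinching $M$ shows $\|\Pi_wM\Pi_w\|_*\le d_j$. Then pinching $M+\tau^2aR$ shows $e_j(J)\ge e_j(Z)+\tau^2a\,e_{j-1}(Z)-d_j$, which is $f_j\le2d_j$.

For the last bound, let $\zeta$ be the sum of the $w_l^2$ for which $\sigma_l>\Theta$. If $\zeta>\frac12$, then expression (3.2) gives $f_j\le2\Theta\,e_{j-1}(Z)\le4D\,e_{j-1}(S)$. Otherwise, let $v$ be the normalized projection of $w$ onto the span of the eigenvectors with $\sigma_l\le\Theta$. Put $\Pi=\Pi_v$, $\Pi'=I-\Pi$ and

$$O=\Pi'\operatorname{sgn}(M)\,\Pi'+\Pi\operatorname{sgn}(R)\,\Pi,$$

so that $\|O\|\le1$. If $\xi$ is a unit eigenvector of $M$ whose eigenvalue has the sign $\pm$, then substituting $\Pi'\xi=\xi-\Pi\xi$ gives $\pm\xi^TO\xi\ge1-4\|\Pi\xi\|^2$. The same is true of $R$ with $\Pi'$ in place of $\Pi$. Since $e_j(J)\ge\operatorname{tr}\big(O(M+\tau^2aR)\big)$, we obtain

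$$f_j\le4\operatorname{tr}(\Pi|M|)+4\Theta\operatorname{tr}(\Pi'|R|).$$

The first trace is at most $e_{j-1}(S)\sum_lv_l^2\sigma_l\le2e_{j-1}(S)\sum_{\sigma_l\le\Theta}w_l^2\sigma_l$. Every $\xi$ in the range of $R$ satisfies $w\wedge\xi=0$, and hence

$$\|\Pi'\xi\|=\|v\wedge\xi\|=\|(v-(v^Tw)w)\wedge\xi\|\le\zeta^{1/2}\|\xi\|.$$

Thus the second trace is at most $\zeta\,e_{j-1}(S)$, which completes the proof. ∎

**Lemma 3** In the case (3.6), let $E$ be nonsingular, and write $e_j=e_j(E)$, $h_j=e_j/e_{j-1}$ and $c_*=Kn8^{n+1}$. There are numbers $0\le L_1\le\cdots\le L_n\le1$ such that

$$e_j(E_+)\le(1-L_j)\,e_j+c_*\,e_{j-1}\max_{i>j}L_ih_i,\qquad1\le j\le n,\tag{3.10}$$

the maximum being zero when $j=n$.

**Proof** We take $L_j=a\,d_{j-1}/e_j$. The identities $\det E=a\det S$ and $S^{-1}=(E^{-1})_u$ give

$$L_j=\frac{e_{n-j}\big((E^{-1})_u\big)}{e_{n-j}(E^{-1})}\,\Big(1-\frac{e_{j-1}(S_w)}{e_{j-1}(S)}\Big).$$

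By property (3.3), both factors lie in $[0,1]$ and are nondecreasing in $j$.

For $j<n$, let $\omega_j=\max_{j\le i<n}d_i/e_i$, so that $a\,\omega_j=\max_{i>j}L_ih_i$. Because of inequality (3.7) and $f_n=0$, it remains to prove

$$f_j\le n8^{n+1}\,\Theta\,\omega_j\,e_{j-1}.\tag{3.11}$$

If $\sigma_j\le2\Theta$, then $h_j\le n\,\sigma_j(E)\le3n\Theta$. Hence $f_j\le2d_j\le6n\Theta\,\omega_je_{j-1}$, which is sufficient.

If $\sigma_j>2\Theta$, take any $l<n$ and put $i=\max[j,l]$. Inequalities (3.8) and (3.2) provide

$$d_i\ge w_l^2\,\sigma_1\cdots\sigma_i,\qquad e_i\le e_i(S)+\Theta\,e_{i-1}(S)\le2^n\sigma_1\cdots\sigma_{i-1}\max[\sigma_i,\Theta].$$

It follows that $2^n\Theta\,\omega_j\ge w_l^2\min[\sigma_i,\Theta]=w_l^2\min[\sigma_l,\Theta]$, so $D\le n2^n\Theta\,\omega_j$. Further, $\sigma_l(E)\ge\sigma_l-\Theta\ge\frac12\sigma_l$ for $l\le j$, which implies $e_{j-1}(S)\le4^ne_{j-1}$. The second part of expression (3.9) now gives the bound (3.11). ∎

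We combine the functions $e_j$ into one measure that gives much more weight to the higher indices. Let $H=2(1+c_*)$ and $W=1+4nc_*H$, and define

$$V(X)=\inf\Big\{\sum_{j=1}^nW^j\xi_j\ :\ \xi_j>0\ \text{ and }\ \xi_1\cdots\xi_j\ge e_j(X),\ \ j=1,\ldots,n\Big\}.\tag{3.12}$$

Then $V(0)=0$ and $V(X)\ge\|X\|$. By inequality (3.2), adding $|x|$ to every $\xi_j$ turns a feasible vector for $X$ into one for $X+x\,vv^T$. Hence

$$V(X+x\,vv^T)\le V(X)+nW^n|x|,\tag{3.13}$$

and in particular $V$ is continuous.

**Lemma 4** If $K\ge1$ and $-1\le\kappa\le\min[K,1+2\tau^2]$, then $V(E_+)\le V(E)$.

**Proof** Lemma 1 allows us to assume the case (3.6). By perturbing $J$, we may also assume that $E$ is nonsingular. Let $\xi$ be feasible for $E$, and put $\Xi_j=\xi_1\cdots\xi_j$, with $\Xi_0=1$. We modify $\xi$ so that it becomes feasible for $E_+$ at no extra cost.

Let $0=j_0<j_1<\cdots<j_m=n$ consist of $0$, $n$ and all the indices with $\Xi_j\le He_j$. For $1\le\nu\le m$, put $l_\nu=j_{\nu-1}+1$ and $\zeta_\nu=L_{j_\nu}\xi_{l_\nu}$. We have $\xi_{l_\nu}=\Xi_{l_\nu}/\Xi_{j_{\nu-1}}\ge h_{l_\nu}/H$. Therefore the monotonicity of $L_i$ and $h_i$ implies

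$$L_ih_i\le H\zeta_\nu,\qquad l_\nu\le i\le j_\nu.\tag{3.14}$$

First we multiply each $\xi_{l_\nu}$ by $1-L_{j_\nu}/(2n)$. Every product $\Xi_j$ retains at least half of its value. Because the $L_j$ are nondecreasing, $\Xi_{j_\nu}$ retains at least the fraction $1-L_{j_\nu}$. Secondly we add $2c_*H\sum_{\nu'>\nu}\zeta_{\nu'}$ to each $\xi_{j_\nu}$.

If $j=j_\nu$, the new product is at least

$$(1-L_j)\,e_j+c_*H\,e_{j-1}\sum_{\nu'>\nu}\zeta_{\nu'},$$

which is at least $e_j(E_+)$ by inequalities (3.10) and (3.14). For any other $j$, the new product is at least $\frac12He_j=(1+c_*)e_j$. This is also at least $e_j(E_+)$, since $L_ih_i\le h_j$ for $i>j$. Thus the new vector is feasible for $E_+$. The change in its cost is at most

$$\sum_\nu\zeta_\nu\Big(-\frac{W^{l_\nu}}{2n}+2c_*H\sum_{j<l_\nu}W^j\Big)\le\sum_\nu\zeta_\nu W^{l_\nu}\Big(-\frac1{2n}+\frac{2c_*H}{W-1}\Big)=0.\qquad∎$$

The next lemma supplies a measure that does not depend on $n$.

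**Lemma 5** Let $1/p=1+1280K^3$ and $V_p(X)=\sum_i\sigma_i(X)^p$. Then $V_p(X+x\,vv^T)\le V_p(X)+|x|^p$. Moreover, under the hypotheses of Lemma 4, $V_p(E_+)\le V_p(E)$.

**Proof** Put $\Psi(X,y)=\sum_je_j(X)y^{-j}=\prod_i(1+\sigma_i(X)/y)$ for $y>0$. A change of variable shows that

$$\int_0^\infty y^{p-1}\log\Psi(X,y)\,dy=c_pV_p(X),\tag{3.15}$$

where $0<c_p<\infty$. Inequality (3.2) gives $\Psi(X+x\,vv^T,y)\le(1+|x|/y)\Psi(X,y)$. This proves the first assertion, and it also places $\Psi(S,y)/\Psi(E,y)$ between $(1+\Theta/y)^{-1}$ and $1+\Theta/y$.

By Lemma 1, only the case (3.6) remains. Let $d(y)=\sum d_jy^{-j}$ and $f(y)=\sum f_jy^{-j}$. Lemma 2 yields

$$\Psi(E_+,y)-\Psi(E,y)\le a\Big(\frac{Kf(y)}\Theta-\frac{d(y)}y\Big),\qquad f(y)\le\min\Big[2d(y),\frac{8D\,\Psi(S,y)}y\Big],$$

and, for $y\le\Theta$,

$$d(y)\ge\Psi(S,y)\sum_l\frac{w_l^2\sigma_l}{\sigma_l+y}\ge\frac{D\,\Psi(S,y)}{2\Theta}.$$

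Let $y_0=\Theta/(4K)$. We use the first bound on $f(y)$ below $y_0$ and the second one above it. Together with $\log x\le x-1$, they give

$$\log\frac{\Psi(E_+,y)}{\Psi(E,y)}\le\frac{aD}{\Theta^2}\times\begin{cases}-1/8,&y\le y_0,\\ 160K^3y_0/y,&y>y_0.\end{cases}$$

The integral of the right hand side against $y^{p-1}$ is a multiple of $-1/(8p)+160K^3/(1-p)$, which is zero. The result follows from equation (3.15). ∎

**Theorem 1** Let a formula satisfy condition (2.3) and $\kappa\le K$, where $K\ge1$. For any Lipschitz data and any symmetric $B_1$, put $\Lambda_1=\Lambda+\|B_1\|$. Then

$$\|B_{k+1}-B_1\|\le\Lambda_1\min\big[\,C(n,K)\,k,\ (4k)^{1+1280K^3}\big],\tag{3.16}$$

where $C(n,K)=4nW^n$. If $|\kappa|\le1$, then

$$\|B_{k+1}-B_1\|\le\|B_{k+1}-B_1\|_*\le4\Lambda_1k.\tag{3.17}$$

**Proof** Replacing $B_k$ by $B_k-B_1$ and $t_k$ by $t_k-B_1s_k$ does not alter the residuals. We may therefore assume $B_1=0$ and $\|t_k\|\le\Lambda_1\|s_k\|$.

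Writing $t_k/\|s_k\|=a'u+b'w'$ in the manner of equation (2.1), we put

$$A=a'(uu^T-w'w'^T)+b'(uw'^T+w'u^T).$$

Then $As_k=t_k$, and $A$ is the sum of two symmetric matrices of rank at most one and norm at most $\Lambda_1$. Unless the update is skipped, $E=B_k-A$ and $E_+=B_{k+1}-A$ are related as in equation (3.4).

Thus $B_{k+1}$ is obtained from $B_k$ by one update with $t=0$ and four rank one changes of norm at most $\Lambda_1$. By Lemma 4 and inequality (3.13), $V$ increases by at most $4nW^n\Lambda_1$. By Lemma 5, $V_p$ increases by at most $4\Lambda_1^p$. If $|\kappa|\le1$, Lemma 1 shows that the trace norm $e_1$ increases by at most $4\Lambda_1$. Summing over the iterations gives the three bounds. ∎

## 4. The necessity of the conditions

Our examples are assembled from three operations. Each is a single update with $t=\eta s$ and $|\eta|\le1$. In the last two, $\theta$ is any angle in $\mathcal A\cap(0,\pi/2)$, and only a two dimensional invariant subspace of $B$ is affected.

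*Creation.* If $Bu=0$, the data $s=u$ and $t=\eta u$ add $\eta\,uu^T$ to $B$.

*Rotation.* Let $B$ equal $P\,vv^T$ on an invariant plane, where $P\neq0$. Take $u$ in this plane at the angle $\theta$ to $v$, and take $t=0$. Equation (3.4) shows that $P\,vv^T$ is replaced by $\phi P\,ww^T$, where

$$\phi=\sin^2\theta-\kappa\cos^2\theta.\tag{4.1}$$

Condition (2.3) fails at $\theta$ exactly when $|\phi|>1$.

*Merging.* Let $B$ have the eigenvalues $P>0$ and $-m<0$ on an invariant plane, and take $t=0$. As $u$ moves in this plane from the second eigenvector to the first direction with $u^TBu=0$, the angle of the update moves continuously from $0$ to $\pi/2$. Hence we can give it the value $\theta$ with $c=-u^TBu>0$.

The Cayley–Hamilton theorem and $\|Bu\|^2=(1+\tau^2)c^2$ provide $(m-c)(P+c)=\tau^2c^2$, so $0<m-c\le\tau^2m^2/P$. By equation (3.4), the two eigenvalues become zero and

$$P_+=P-m+(1+\kappa)c\ \ge\ P+\kappa m-(1+\kappa)\tau^2m^2/P,\tag{4.2}$$

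the inequality being valid for $\kappa\ge-1$. The operation is also available with all signs reversed. For SR1 with $m=P$ it gives $P_+=P/\cos\theta$, which confirms the remark in Section 1 about the angle test.

**Theorem 2** There are Lipschitz data with $\Lambda=1$ and $B_1=0$ that have the following properties.

(a) If condition (2.3) fails, then $\|B_k\|$ grows exponentially, with $n=2$.

(b) If $\kappa$ is not bounded above, then $\limsup\|B_k\|/k=\infty$, with $n=2$.

(c) If $\kappa(\theta)>1$ for some $\theta$, then, in every dimension $n$, we have $\|B_{k+1}\|\ge c\,k^{1/\bar p}$ for $1\le k\le e^{c(n-1)}$. Here $c>0$ and $\bar p\in(0,1)$ depend only on the formula.

Consequently, for each $n\ge2$, a formula gives the property (1.3) for all $B_1$ and all Lipschitz data if and only if $\kappa$ is bounded and condition (2.3) holds. The constants $\lambda$ and $\mu$ can be chosen to depend only on $\Lambda$ and $\|B_1\|$, uniformly in $n$, if and only if $|\kappa|\le1$.

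**Proof** For part (a), we create the eigenvalue $1$ and rotate repeatedly, which gives $\|B_{k+1}\|=|\phi|^{k-1}$.

For part (b), we create $P=1$ and choose an angle with $\kappa>0$. We repeatedly create $-m$ and merge it with $P$, where $m=\min[1,\kappa P/\{2(1+\kappa)\tau^2\}]$. Each pair of updates increases $P$ by at least $\frac12\kappa m$. Hence $m=1$ holds eventually, and later $\|B_k\|/k$ exceeds $\kappa/5$. We then change to an angle at which $\kappa$ is at least twice as large, and continue in the same way.

For part (c), inequality (4.2) allows us to fix $\delta\in(0,0.1]$ so that merging $P$ with $-\delta P$ gives $\Gamma P$, where $\Gamma>1+\delta$. By homogeneity, $\Gamma$ is the same for all real $P\ne0$. The equation $\Gamma^{\bar p}=1+\delta^{\bar p}$ has a root $\bar p\in(0,1)$.

We *build* an eigenvalue $P$, within a given subspace of the null space of $B$, by the following recursion. If $|P|\le1$, we create it. Otherwise we build $P/\Gamma$, then we build $-\delta P/\Gamma$ in the part of the subspace that is orthogonal to the new eigenvector, and then we merge the two.

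Induction shows that $n$ dimensions suffice if $|P|\le(\Gamma/\delta)^{n-1}$, and that no intermediate eigenvalue exceeds $|P|$ in modulus. Let $T(P)$ be the number of updates. Since $T+1$ is additive over the two branches of the recursion, induction also gives

$$2|P|^{\bar p}\le T(P)+1\le2(\Gamma|P|/\delta)^{\bar p},\qquad|P|>\delta/\Gamma.\tag{4.3}$$

We build $\Gamma^{n-1}$ in $\mathcal R^n$, which takes at least $\Gamma^{\bar p(n-1)}$ updates. For $T(\Gamma^i)\le k<T(\Gamma^{i+1})$, the matrix $B_{k+1}$ has the eigenvalue $\Gamma^i$, and its other eigenvalues have moduli at most $\delta\Gamma^i$. Therefore inequality (4.3) implies $\|B_{k+1}\|\ge\delta\Gamma^{-2}(k/2)^{1/\bar p}$.

The final assertions follow from these three parts and Theorem 1. ∎

These data have not yet been produced by a trust region method. The next lemma embeds them in a run, using one extra variable to move between the places where the updates occur.

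**Lemma 6** Let $|\kappa|\le K$, $K\ge1$ and $0<\omega<1$. Let $C_1,C_2,\ldots$ be a finite or infinite sequence of symmetric matrices of order $n-1$, where $C_{i+1}$ is the update of $C_i$ for a unit step $u_i$ and $t=\eta_iu_i$, $|\eta_i|\le1$. Suppose that the norms $N_i=\|C_i\|$ satisfy $N_i\le N_{i+1}\le N_i/\omega$ and $\sum_iN_i^{-1}\le\omega^3/10$. Suppose also that there are unit vectors $q_i$ such that

$$\begin{gathered}m_i=q_i^TC_iq_i\ge\omega N_i,\qquad q_i^TC_{i+1}q_i\ge\omega N_{i+1},\\ q_i^Tu_i\ge\omega,\qquad u_i^TC_iu_i\le(1-\omega)(q_i^Tu_i)^2m_i.\end{gathered}\tag{4.4}$$

Then, if $\rho_*\le\omega^3/2$, there is a run in $\mathcal R^n$ with $B_1=C_1\oplus0$ that keeps $\|\nabla F(x_k)\|\ge0.9$ for at least as many iterations as there are updates. During these iterations $x_{k+1}=x_k+s_k$ and $\Delta_k=\Delta=16K/\omega^3$. The function $F$ is infinitely differentiable, and $|F|$ and $\|\nabla^2F\|$ have bounds that depend only on $\omega$ and $K$.

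**Proof** Let $z$ be the last coordinate vector, and put $\nu_i=\omega/(2N_i)$ and $g_i=-q_i-\nu_iz$. We prescribe cycles of three iterations, the $i$-th cycle beginning with the matrix $C_i\oplus0$ and the gradient $g_i$. A finite sequence ends after the first iteration of its last cycle. We use the fact that, if $g^TBg>0$, the Cauchy step predicts a reduction of at most $\|g\|^4/(2g^TBg)$.

The first step is $\ell_iu_i$, where $\ell_i=1/(m_i\,q_i^Tu_i)\le\omega/10$. By conditions (4.4), its predicted reduction lies between $(1+\omega)/(2m_i)$ and $1.5/(\omega^3m_i)$. Since $\|g_i\|^4\le1+\omega$, the step is admissible. We let $F$ have the Hessian $\eta_iI$ near this step. The actual reduction $1/m_i-\frac12\eta_i\ell_i^2$ then lies between $0.95/m_i$ and $1.05/m_i$, so $\rho_k\ge\omega^3/2$. The new matrix is $B=C_{i+1}\oplus0$, and the new gradient is $g'=g_i+\eta_i\ell_iu_i$.

The second step is $\Delta z$. We have $\|g'\|^2\le2$ and

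$$g'^TBg'\ge(\omega-2\ell_i-\ell_i^2)N_{i+1}\ge\tfrac12\omega N_{i+1}.$$

Thus the Cauchy reduction is at most $4/(\omega N_{i+1})$, which is less than the predicted reduction $\nu_i\Delta$. We prescribe $\rho_k=1$ and the new gradient $g_{i+1}$. The correction $U$ to the matrix, which is zero if the update is skipped, satisfies $\|U\|\le2K\|g_{i+1}-g'\|/\Delta\le1$ and $0\le z^TUz\le\nu_i/\Delta$.

The third step is $\omega\Delta z$. Since $g_{i+1}^T(B+U)g_{i+1}\ge\omega N_{i+1}-2\ge\frac12\omega N_{i+1}$, the Cauchy reduction is again at most $4/(\omega N_{i+1})$. Since $\omega\nu_i\le\nu_{i+1}$, the predicted reduction is at least $\frac12\omega\Delta\nu_{i+1}=4K/(\omega N_{i+1})$. We prescribe $\rho_k=1$ and no change of gradient. If $U\ne0$, the residual is minus the previous one, so this update removes $U$. If $U=0$, the residual is zero. In both cases the next cycle begins as required.

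All the gradients have norms between $0.9$ and $\sqrt2$. The sum of all the reductions is at most $\sum_i(2/\omega+\omega\Delta)/N_i$, so, taking $F(x_1)=0$, the prescribed function values are bounded in terms of $\omega$ and $K$.

The starting points of the first and third steps of all the cycles are at least $\omega\Delta\ge16$ apart. At each of them we take the polynomial that has the prescribed value and gradient, with the Hessian $\eta_iI$ or zero respectively. We multiply it by a fixed smooth radial cutoff that is one within distance $1$ and zero beyond distance $2$. The sum of these functions, whose supports are disjoint, is the required $F$. ∎

**Theorem 3** Let $\kappa$ be bounded, and let the methods of Section 2 employ the formula on functions that are bounded below and satisfy condition (1.1).

(a) If condition (2.3) holds, then every run terminates for every $\varepsilon>0$. If it fails, then some run with $n=4$ and $\varepsilon=\frac12$ does not terminate.

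(b) If $|\kappa|\le1$, then the number of iterations has a bound that depends only on $\varepsilon$, $\Delta_1$, $\Lambda$, $\|B_1\|$, $F(x_1)-\inf F$ and the constants of the method. If $\kappa(\theta)>1$ for some $\theta$, then there is a constant $c>0$ such that, for all large $n$, some run takes at least $e^{cn}$ iterations. In these runs $\varepsilon=\frac12$ and $\Delta_1$ are fixed, while $\Lambda$, $\|B_1\|$ and $F(x_1)-\inf F$ are bounded independently of $n$.

Both examples require $\rho_*$ to be below a positive threshold that depends only on the formula.

**Proof** The positive assertions follow from Theorem 1 and from Powell's theorem in the form given in Section 2.

Let $|\phi|>1$. Starting from $C_1=N_1\operatorname{diag}(1,1,0)$, we rotate one nonzero eigenvalue twice, then the other one twice, and so on, always in the plane of its eigenvector and the null vector. The norms are nondecreasing and grow geometrically.

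At each update the matrix is $C=P\,vv^T+P'v'v'^T$, where the idle eigenvalue $P'$ is positive and $P/P'\in\{1,\phi,\phi^{-2},\phi^{-1}\}$. There are only four configurations up to scaling and orthogonal transformations. Hence a suitable $\omega$ exists if each of them has a unit vector $q$ with

$$q^TCq>0,\qquad q^TC_+q>0,\qquad q^Tu>0,\qquad u^TCu<(q^Tu)^2q^TCq.$$

If $P<0$, any $q$ close to $v'$ with $q^Tu>0$ will do. If $P>0$, write $v=u\cos\theta+w\sin\theta$, fix $y$ such that $P'y^2>|\phi|P$, and let $q$ be the unit vector along $u+x(w+yv')$ for small $x>0$. The first three inequalities are immediate, and the last one follows from

$$(q^Tu)^2q^TCq=u^TCu+2xP\sin\theta\cos\theta+O(x^2).$$

Lemma 6 applies when $N_1$ is large, which proves part (a).

Now let $\kappa(\theta)>1$, and take the updates that build $\Gamma^{n-2}$ in $\mathcal R^{n-1}$. Put $\omega=\min[0.45,1/\Gamma]$. Because $1/\bar p>1$, we obtain $\sum N_i^{-1}\le\omega^3/10$ by discarding a number of initial updates that is independent of $n$. The first remaining matrix has a norm that is independent of $n$, and exponentially many updates remain.

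Let $v$ be a unit eigenvector of $C_{i+1}$ for its largest eigenvalue, with $v^TC_iu_i\ge0$. It is orthogonal to $u_i$, and we take $q_i=(u_i+v)/\sqrt2$. If the update does not involve the largest eigenvalue, then $C_iv=N_iv$ and $|u_i^TC_iu_i|\le\delta N_i$. Otherwise $u_i^TC_iu_i<0$, and the trace of $C_i$ on the plane of $u_i$ and $v$ is $(1-\delta)N_i$. In both cases

$$m_i\ge0.45N_i,\qquad q_i^TC_{i+1}q_i\ge0.45N_{i+1},\qquad u_i^TC_iu_i\le0.1N_i.$$

Thus conditions (4.4) hold, and Lemma 6 completes the proof. ∎

## 5. Discussion

The safeguarded SR1 formula satisfies condition (2.3) for every $c_1$, and the largest value of its $\kappa$ is $c_1^{-2}-1$. Its behaviour therefore changes at $c_1=1/\sqrt2$. At or above this value the bound (3.17) holds. Below it, the worst growth over all dimensions lies between two powers of $k$ that both exceed the first, and the best constant in a linear bound is at least exponential in $n$.

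Skipping is not needed for the bound (3.17). Bofill's formula enjoys it, and so does the choice $\kappa=\min[1,\tan^2\theta]$, which always satisfies the secant equation and agrees with SR1 for $\theta\le\pi/4$. The proof of Theorem 1 treats each update separately, so an algorithm may also switch among admissible values of $\kappa$ by any rule.

Every unitarily invariant norm has a least change secant update with $|\kappa|\le1$. Indeed, compressing a correction to the plane of $u$ and $w$ preserves the secant equation and does not increase such a norm. If the free element is $x$, then the Euclidean and trace norms of the correction are respectively the mean and the maximum of $|a+x|$ and $\{(a-x)^2+4b^2\}^{1/2}$. Both decrease when $x$ moves towards the interval $[-|a|,|a|]$, and Ky Fan's dominance theorem (Bhatia, 1997) extends this conclusion to the other norms. Thus the Frobenius norm has no special role in securing condition (1.3).

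The criteria are exact, but the constants are not. For fixed $K$, the number $C(n,K)$ is $\exp(O(n^2))$, whereas our lower bound is $e^{cn}$, and we have not tried to minimize the exponent in expression (3.16). The runs of Theorem 3 exploit the freedom to take any step that is as good as the Cauchy step, so they do not show that the same behaviour occurs when the subproblems are solved exactly. Finally, the BFGS and DFP corrections depend on $t$ and $Bs$ separately, and our results do not apply to them.
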